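# Nodes, Not Links: The Regret of Endhost-Based Shortest Path Routing in Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a source that learns a shortest path by probing one path per slot while routing on another. He, Goeckel, Raghavendra, and Towsley showed that this decoupling makes the regret constant in time, with an $O(N^4)$ upper bound in the number of links $N$. We determine, up to logarithmic factors, how far that bound can be lowered in the worst case when links are undirected, all simple paths are allowed, and link weights lie in $[0,1]$ and are i.i.d. over time. The answer does not involve $N$. With $n$ nodes, endhosts $D$ hops apart, horizon $T$, and minimum gap $\Delta$, an efficient algorithm has regret $\tilde O(n+\min\{\sqrt{nDT},\,nD/\Delta\})$ on every topology. We give networks on which each term of the minimum is necessary. We also construct networks on which, for $T\ge N$, the worst-case regret rises to $\Omega(\sqrt{NDT})$ if probing is coupled to routing, if probing ignores the measured values, or if links are made one-way. On complete graphs, each of these restrictions raises the regret from $\tilde\Theta(\sqrt{nT})$ to $\Omega(n\sqrt T)$.**

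## I. Introduction

Consider a source that knows the topology of a network but not the mean weights (e.g., delays) of its links. In each slot it probes a path to its destination and sees a noisy weight for every link on that path. It also selects a route, and its *regret* is the accumulated excess weight of its routes over the best one.

He et al. [1] observed that the probe need not follow the route, and that this freedom keeps the regret bounded in time. Their algorithm, OSPR, probes a path through the least measured link and has regret $O(N^4)$ on a network with $N$ links. Their lower bound does not grow with $N$. As there are $N$ unknown weights, one might expect the truth to be at least linear in $N$.

However, a probe that carries no data need not be short. In an undirected network it can wander through a dense region and measure many links at once. A denser region has more links to learn, but it also has longer cycles along which to learn them. We show that these two effects cancel in every undirected network. The difficulty is that one probe must make such detours in many places, remain a simple path, and concentrate on the links that matter, which depend on the unknown weights.

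### A. Related Work

*Coupled* probing and routing is a combinatorial semi-bandit problem [2]. If paths have at most $H$ links, the optimal worst-case regret is $\Theta(NH\log T/\Delta)$ in terms of the gap $\Delta$, and $\tilde\Theta(\sqrt{NHT})$ without reference to the gap [3]. The first bound improves to $O(N\log^2H\log T/\Delta)$, plus lower-order terms, for independent links [4], [5], and it can be adapted to the link covariances [6]. These bounds still sum over the links.

*Decoupled* learning was introduced for multi-armed bandits, i.e., parallel links, in [7]. Rouyer and Seldin [8] obtained $O(\sqrt{NT})$ regret in that setting, together with a time-independent bound. The related problem of identifying the best action from semi-bandit feedback is studied in [9], [10]. Those works assume independent noise and express their guarantees through instance-dependent design problems. Maiti et al. [11] constructed an action set for linear bandits on which adaptive sampling is polynomially better than any fixed design. We know of no earlier routing bound in which the number of nodes replaces the number of links on every undirected topology.

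Several of our tools are borrowed. Routing on lower confidence bounds is the idea behind the LLC algorithm [2]. Lemma 3.1 is a weak form of the Bondy–Fan theorem on heavy cycles [13], which extends a theorem of Erdős and Gallai [12]. Lemma 3.2 uses region growing [14] with Seymour's choice of radius [15]. Exponential weights for covering are standard [16]. Our lower bounds use the change of measure of [17], and the parallel-path instance comes from [3].

### B. Summary of Results

All results assume weights in $[0,1]$ that are i.i.d. over time. Let $n$ be the number of nodes and $D$ the hop distance between the endhosts.

*Regret governed by nodes:* On every undirected network in which all simple paths are allowed, and under any correlation across links, we achieve regret $\tilde O(n+\sqrt{nDT})$. The same algorithm has regret $\tilde O(n+nD/\Delta)$ uniformly in $T$ (Theorem 3.5). On a complete graph with $\Delta\le1$, the latter is $\tilde O(\sqrt N/\Delta)$.

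*Matching lower bounds:* There are networks on which no algorithm beats $\sqrt{nDT}$, and networks on which none beats $nD/\Delta$ (Theorem 3.6).

*Separations:* On a chain of $D$ cliques with $T\ge N$, the optimal worst-case regret is $\tilde\Theta(\sqrt{nDT})$. It becomes $\Omega(\sqrt{NDT})$ if probing is coupled, as in LLC, or ignores the measured values, as in OSPR, or if the links are given an acyclic orientation (Theorems 4.1 and 4.2). Decoupling can therefore save a polynomial factor in the network size, beyond the $\log T$ factor identified in [1].

As in [1], a probe costs one slot whatever its length, and our algorithm relies on this. The logarithmic factors in the upper bound are large, so the results concern orders of growth.

Section II states the model. Section III gives the algorithm and the matching lower bounds, and Section IV treats restricted probing. Section V concludes. The Appendix contains all proofs.

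## II. Problem Formulation

### A. Network Model

The network is a connected, simple, undirected graph $G=(V,E)$ with $n\ge3$ nodes and $N$ links. The candidate set $\mathcal P$ consists of all simple paths from the source $s$ to the destination $d$. Restrictions that exclude certain relays, such as the trust levels in [1], are handled by deleting those nodes. We do not treat arbitrary subsets of paths.

Link $e$ has weight $L_e(t)\in[0,1]$ in slot $t$, the same in both directions. The vectors $(L_e(t))_{e\in E}$ are i.i.d. over $t$, and their coordinates may be arbitrarily dependent. Let $l_e=\mathbb E[L_e(t)]$. For link values $a$ and a path $P$, write $a(P)=\sum_{e\in P}a_e$.

### B. Main Problem: Online Shortest Path Routing

In slot $t$, an algorithm uses its earlier measurements to choose a probe $p(t)\in\mathcal P$ and a route $\hat p(t)\in\mathcal P$. It then observes $L_e(t)$ for each $e\in p(t)$. With $w^*=\min_{P\in\mathcal P}l(P)$, its regret is
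$$\mathcal R_T=\sum_{t=1}^T\big(l(\hat p(t))-w^*\big).$$
Note that $w^*\le D$. The gap $\Delta$ is the smallest positive value of $l(P)-w^*$, and several paths may be optimal.

An algorithm is *coupled* if $p(t)=\hat p(t)$ always. It is *oblivious* if its probes, which may be random, are chosen without using the measured values. OSPR is oblivious provided that its choice of a path through the least measured link does not use those values.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The notation $\tilde O$ hides powers of $\ln(nT)$ in gap-free bounds and powers of $\ln(n+1/\Delta)$ in gap-dependent bounds.

## III. Decoupled Probing and Routing

### A. Building Long Probes

Call $X\subseteq V$ a *cluster* if the induced graph $G[X]$ is 2-connected or is a single link. The blocks of any induced subgraph of $G$, ignoring isolated nodes, are clusters. The first lemma says that two traversals of a cluster can measure a $1/|X|$ share of it, however many links it has.

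*Lemma 3.1:* Let the links of a cluster $X$ carry positive numbers $z_e$ with total $z$. Then $G[X]$ contains a cycle or single link $C$ with $\sum_{e\in C}z_e\ge z/|X|$. For any distinct $u,v\in X$, there are two simple $u$–$v$ paths in $G[X]$, possibly equal, that together contain every link of $C$. All of these can be found in polynomial time.

To make detours in many clusters at once, we keep each cluster within a narrow range of distances from $s$. Set
$$\gamma=\frac1{\log_2n},\qquad f(q)=(q-1)q^{\gamma},\qquad W=2\left\lceil\frac{\ln\log_2n}{\ln(1+\gamma)}\right\rceil .$$
Then $W=O(\ln^2n)$, and $q-1\le f(q)\le2(q-1)$ for $1\le q\le n$. The *spread* of $X$ under $\phi:V\to\mathbb R$ is $\max_X\phi-\min_X\phi$.

*Lemma 3.2:* Let $\omega>0$, and let a cluster $X$ have spread greater than $W\omega$. In polynomial time, $X$ can be replaced by a list of clusters $Y\subsetneq X$ such that

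1. every link $uv$ of $G[X]$ with $|\phi(u)-\phi(v)|\le\omega$ lies in some $G[Y]$, and
2. $\sum_Yf(|Y|)\le f(|X|)$.

### B. Algorithm and Regret Upper Bound

Algorithm 1 runs for $R$ rounds of two slots each, where $R\ge2$ is a power of two. It keeps a measurement count $m_e$ and an optimistic weight $a_e$ for each link. It also keeps a list of clusters $\mathcal X_\omega$ for each of the $J=1+\log_2R$ *scales* $\omega\in\{1,\frac12,\dots,\frac1R\}$. Let $\beta=\ln(4nNR^3)$, and let $\hat l_{e,j}$ be the mean of the first $j$ measurements of $e$.

---

**Algorithm 1** Long-Probe Exploration, LPE($R$)

*Initialization:* Set $m_e=0$ and $a_e=1/R$ for every link. Set every $\mathcal X_\omega$ to the list of blocks of $G$.

*For* $r=1,\dots,R$:

1. Compute the distances $\phi$ from $s$ under $a$, and a shortest $s$–$d$ path $P_r$. Record $\rho_r=\sum_{e\in P_r}1/(m_e+1)$.
2. For each scale $\omega$, apply Lemma 3.2 until every cluster in $\mathcal X_\omega$ has spread at most $W\omega$.
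3. Give each link of $P_r$ the scale $\omega$ with $\omega/2<a_e\le\omega$. Number the links of each scale along $P_r$, and group them by their numbers modulo $4W$. Among these $4WJ$ groups, let $A_r$ maximize $\sum_{e\in A_r}1/(m_e+1)$.
4. For each $e\in A_r$, pick a cluster $X_e$ that contains both ends of $e$, from the list for its scale. Apply Lemma 3.1 to $X_e$, with each link $e'$ carrying $2^{-m_{e'}}$, to obtain $C_e$.
5. Probe two simple $s$–$d$ paths that together contain all the $C_e$.
6. For each measurement, increment $m_e$ and set $a_e\leftarrow\max\big\{a_e,\ \big(\sqrt{\hat l_{e,m_e}}-\sqrt{\beta/m_e}\big)_+^2\big\}$.

*Output:* the path $P_r$ with the smallest $\rho_r$.

---

The number $\rho_r$ measures how poorly the optimistic path is known. If we probed $P_r$ itself, the usual count would give $\sum_r\rho_r=O(N\ln R)$. The central lemma replaces $N$ by $n$.

*Lemma 3.3:* Steps 4 and 5 can always be carried out, and each round takes a number of arithmetic operations polynomial in $n$ and $J$. For every sequence of measured values,
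$$\sum_{r=1}^R\rho_r\le\Gamma\triangleq40\,nWJ^2\big(\log_2N+\ln(2R+1)\big).$$

Intuitively, each visit to a cluster $X$ raises a soft minimum of its counts by about $1/|X|$. So about $m|X|$ visits suffice to measure all of its links $m$ times, and the cluster sizes at each scale add up to $O(n)$.

*Proposition 3.4:* Let $Q_R=18\beta\Gamma=O(n\ln^6(nR))$. With probability at least $1-1/(nR^2)$, the output $P$ of LPE($R$) satisfies
$$\sqrt{l(P)}\le\sqrt{w^*}+\sqrt{Q_R/R}.$$

The online algorithm, *Long-Probe Routing* (LPR), runs LPE($2^i$) afresh in epoch $i=1,2,\dots$. It routes on any path in epoch 1, and on the previous epoch's output thereafter. It needs no knowledge of $T$, $\Delta$, or $w^*$.

*Theorem 3.5:* In the model of Section II, for every topology, weight distribution, and $T$, LPR satisfies
$$\mathbb E[\mathcal R_T]=O\big(\sqrt{nw^*T}\,\ln^3(nT)+n\ln^7(nT)\big).\tag{1}$$
With $\ell=\ln(n+1/\Delta)$, it also satisfies
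$$\mathbb E[\mathcal R_T]=O\Big(\frac{nw^*}{\Delta}\,\ell^6+n\,\ell^7\Big).\tag{2}$$

*Remark:* Neither bound depends on $N$, $H$, or the number of paths. The optimal route may have many more than $D$ hops, since only its weight $w^*\le D$ enters.

### C. Regret Lower Bound

For $k\ge2$ and $D\ge1$, the *necklace* $G(k,D)$ has terminals $s=s_0,s_1,\dots,s_D=d$ and $D$ cliques. Clique $i$ consists of $s_{i-1}$, $s_i$, and $2k$ inner nodes of its own. The hop distance is $D$, and
$$n=D(2k+1)+1=\Theta(kD),\qquad N=D(k+1)(2k+1)=\Theta(k^2D).$$
For $D=1$, this is the complete graph on $2k+2$ nodes.

*Theorem 3.6:* Fix any algorithm.

(a) On $G(k,D)$, for each $T\ge n$, some distribution with independent links forces $\mathbb E[\mathcal R_T]=\Omega(\sqrt{nDT})$. For each $0<\delta\le1/8$ and $T\ge n/\delta^2$, some such distribution with $\Delta=\delta$ forces $\mathbb E[\mathcal R_T]=\Omega(n/\Delta)$.

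(b) Let $G$ consist of $K\ge4$ internally disjoint $s$–$d$ paths with $D\ge2$ links each. For each $0<\delta\le1/4$ and $T\ge n/\delta^2$, some distribution with $\Delta=D\delta$ forces $\mathbb E[\mathcal R_T]=\Omega(nD/\Delta)$.

*Remark:* Up to logarithmic factors, (1) is thus tight on necklaces, and (2) is tight on parallel paths and on complete graphs of even order. Part (b) uses correlated links.

## IV. Restricted Probing

LPR uses three freedoms: its probes leave the route, respond to the measurements, and cross links in either direction. We show that the dependence on $N$ returns if any one of them is removed.

### A. Coupled Probing and One-Way Links

The *oriented necklace* is obtained by ordering the nodes of each clique $i$, with $s_{i-1}$ first and $s_i$ last, and directing every link forward. Probes and routes must follow these directions.

*Theorem 4.1:* Fix a coupled algorithm on $G(k,D)$, or any algorithm on the oriented necklace. For each $T\ge N$, some distribution with independent links forces $\mathbb E[\mathcal R_T]=\Omega(\sqrt{NDT})$. For each $0<\delta\le1/8$ and $T\ge N/\delta^2$, some such distribution with $\Delta\ge\delta$ forces $\mathbb E[\mathcal R_T]=\Omega(N/\delta)$.

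*Remark:* A coupled algorithm may also use long paths, but it pays for every extra link that it measures. On complete graphs, its regret is $\Omega(n^2/\delta)$ on a class of instances where LPR has regret $\tilde O(n/\delta)$.

### B. Oblivious Probing

Long probes alone are not enough. If the good routes lie in a hidden chain of light links, the probes must first find that chain and then return to it.

*Theorem 4.2:* Fix an oblivious algorithm on $G(k,D)$. For each $T\ge N$, some distribution with independent links forces $\mathbb E[\mathcal R_T]=\Omega(\sqrt{NDT})$.

*Remark:* The routing rule here is arbitrary. Hence no variant of OSPR that selects probes from the counts $m_e$ alone can attain (1). The theorem concerns gap-free regret only, and we make no such claim about (2).

## V. Conclusion

In undirected networks with bounded i.i.d. weights and unrestricted simple paths, the worst-case regret of decoupled probing is governed by the number of nodes. The rates $\sqrt{nDT}$ and $nD/\Delta$ are optimal up to logarithmic factors. On necklaces, coupled probing, oblivious probing, and one-way links each lose a factor $\tilde\Omega(\sqrt{N/n})$ in the gap-free regret. The exact logarithmic factors remain open, as does the case of two-way links whose directions have different weights.

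## Appendix

### A. Proof of Lemma 3.1

Let $\theta=z/|X|$. Repeatedly delete any node whose remaining links have total less than $\theta$. Deleting all nodes would remove a total less than $z$. So a nonempty subgraph remains in which every node has total at least $\theta$.

In this subgraph, grow a path $v_1,\dots,v_h$ by always following the heaviest link to an unvisited node, until none exists. Every neighbor of $v_h$ is on the path. For each such neighbor $v_i$, the greedy choice gives $z_{v_iv_{i+1}}\ge z_{v_iv_h}$. If $v_j$ is the earliest neighbor, the subpath $v_j,\dots,v_h$ therefore has total at least $\theta$. Either this subpath is a single link, or the link $v_hv_j$ closes it into a cycle. This gives $C$.

The second claim is trivial if $G[X]$ is a single link. Otherwise, Menger's theorem gives two disjoint paths, possibly of length zero, from $\{u,v\}$ to $C$, each meeting $C$ only at its end. Join their ends by each of the two arcs of $C$ in turn, or by $C$ itself if it is a single link. ∎

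### B. Proof of Lemma 3.2

Let $q=|X|$. The nodes of $X$ within $W\omega/2$ of $\min_X\phi$ and those within $W\omega/2$ of $\max_X\phi$ form disjoint sets. Negating $\phi$ if necessary, assume that the first set has at most $q/2$ nodes. For $0\le i\le W/2$, put
$$U_i=\{v\in X:\phi(v)\le\min_X\phi+i\omega\},\qquad b_i=|U_i|,\qquad y_i=\log_2(q/b_i).$$
Then $1\le y_i\le\log_2n$. Since $(1+\gamma)^{W/2}\ge\log_2n$, some $i<W/2$ satisfies $y_i\le(1+\gamma)y_{i+1}$. Equivalently, $b_{i+1}^{1+\gamma}\le b_iq^\gamma$.

Let $X_1=U_{i+1}$ and $X_2=X\setminus U_i$, which are nonempty proper subsets of $X$. Consider a link whose ends differ in $\phi$ by at most $\omega$. It lies in $G[X_1]$ if one end is in $U_i$, and in $G[X_2]$ otherwise. Moreover,
$$f(|X_1|)+f(|X_2|)\le b_iq^\gamma+(q-b_i-1)q^\gamma=f(q).$$

Return the blocks of $G[X_1]$ and of $G[X_2]$. The blocks $Y$ of a graph on $p$ nodes contain all of its links and satisfy $\sum_Y(|Y|-1)\le p-1$. Hence $\sum_Yf(|Y|)\le f(p)$, and both claims follow. ∎

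### C. Proof of Lemma 3.3

*Step 2 terminates.* At each scale, $\sum_{X\in\mathcal X_\omega}f(|X|)$ starts at no more than $f(n)\le2n$ and never increases. Every cluster has $f\ge1$, so each generation of the splitting process has at most $2n$ clusters. Sizes strictly decrease, so there are at most $n$ generations. Thus there are at most $2n^2$ splits per scale in the whole run.

*The clusters in Step 4 exist.* Let $e=uv$ have $a_e\le\omega$. The weights $a$ never decrease, so $a_e\le\omega$ held at every earlier split. Because $e$ is undirected, $|\phi(u)-\phi(v)|\le\omega$ held as well. Initially $e$ lies in a block of $G$, and by Lemma 3.2 it still lies in a cluster of $\mathcal X_\omega$.

*The probes in Step 5 exist.* Let $\omega$ be the scale of $A_r$. Along $P_r$, each link $e$ increases $\phi$ by exactly $a_e>0$. Take two links $e=uv$ and $e'=u'v'$ of $A_r$, met in the order $u,v,u',v'$. The subpath from $u$ to $v'$ has at least $4W+1$ links of scale $\omega$, so $\phi(v')-\phi(u)>2W\omega$. By Step 2,
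$$\max_{X_e}\phi\le\phi(u)+W\omega<\phi(v')-W\omega\le\min_{X_{e'}}\phi .$$
The intervals $I_e=[\min_{X_e}\phi,\max_{X_e}\phi]$, $e\in A_r$, are therefore disjoint, and so are the clusters $X_e$.

Let $S_e$ be the subpath of $P_r$ from its first to its last node in $X_e$. These two nodes differ because $X_e$ contains both ends of $e$. All nodes of $S_e$ have $\phi\in I_e$, so the $S_e$ are disjoint. A node of $P_r$ outside all the $S_e$ belongs to none of the $X_e$. Replacing each $S_e$ by a simple path in $G[X_e]$ with the same ends thus gives a simple $s$–$d$ path. Use one of the two paths from Lemma 3.1 in each cluster for the first probe, and the other for the second. All steps take polynomially many operations.

*The bound on $\sum_r\rho_r$.* For a cluster $X$, define
$$\lambda(X)=-\log_2\sum_{e\in G[X]}2^{-m_e}.$$
For every link $e$ of $G[X]$, we have $-\log_2N\le\lambda(X)\le m_e\le2R$. Also, $\lambda$ does not decrease when counts grow or when we pass to a subcluster. Define
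$$g(\lambda)=\int_\lambda^{2R}\frac{dx}{1+\max(x,0)},\qquad\Psi=\sum_\omega\sum_{X\in\mathcal X_\omega}f(|X|)\,g(\lambda(X)).$$
Then $\Psi\ge0$ always, and initially $\Psi\le2nJ\big(\log_2N+\ln(2R+1)\big)$. Measurements do not increase any term of $\Psi$. Splits do not increase $\Psi$, by Lemma 3.2 and the monotonicity of $\lambda$.

Fix a round and a link $e\in A_r$. Let $q=|X_e|\ge2$, and let $m_e$ denote the count at the start of the round. The links of $C_e$ carry at least a $1/q$ share of $\sum_{e'\in G[X_e]}2^{-m_{e'}}$, and each of their terms is at least halved. So $\lambda(X_e)$ grows by at least
$$-\log_2\Big(1-\frac1{2q}\Big)\ge\frac1{2q}.$$
Over the first $1/(2q)$ of this growth, the denominator in $g$ is at most $m_e+\frac54\le\frac54(m_e+1)$. Since $f(q)\ge q/2$, the term of $X_e$ in $\Psi$ drops by at least
$$\frac q2\cdot\frac1{2q}\cdot\frac4{5(m_e+1)}=\frac1{5(m_e+1)}.$$
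The clusters $X_e$ are distinct, so the round lowers $\Psi$ by at least
$$\frac15\sum_{e\in A_r}\frac1{m_e+1}\ge\frac{\rho_r}{20WJ}.$$
Summing over the rounds proves the lemma. ∎

### D. Proof of Proposition 3.4

Whether a link is probed in slot $t$ depends only on earlier slots. The successive measurements of each link are therefore i.i.d., and we extend them by independent copies if needed.

Let $\mathrm{kl}$ denote the Bernoulli KL divergence. For the mean $\hat l$ of $j$ i.i.d. variables in $[0,1]$ with expectation $l$, Hoeffding's inequality [18, Theorem 1] gives $\Pr\{\hat l\ge x\}\le\exp(-j\,\mathrm{kl}(x,l))$ for $x\ge l$, and likewise for the lower tail. The KL divergence dominates the squared Hellinger distance, so $\mathrm{kl}(x,l)\ge(\sqrt x-\sqrt l)^2$. By a union bound, with probability at least $1-4NR\exp(-\beta)=1-1/(nR^2)$,
$$\Big|\sqrt{\hat l_{e,j}}-\sqrt{l_e}\Big|\le\sqrt{\beta/j}\qquad\text{for all }e\in E,\ 1\le j\le2R.$$

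On this event, at all times,
$$a_e\le l_e+\frac1R,\qquad\sqrt{l_e}\le\sqrt{a_e}+\sqrt{\frac{8\beta}{m_e+1}}.$$
For $m_e\ge1$, the second inequality follows from $\sqrt{l_e}\le\sqrt{a_e}+2\sqrt{\beta/m_e}$. For $m_e=0$, it follows from $l_e\le1$.

Since $P_r$ is shortest under $a$, the first inequality gives $a(P_r)\le w^*+n/R$. The second, with the triangle inequality in $\ell_2$, gives
$$\sqrt{l(P_r)}\le\sqrt{a(P_r)}+\sqrt{8\beta\rho_r}\le\sqrt{w^*}+\sqrt{n/R}+\sqrt{8\beta\rho_r}.$$
The output has $\rho_r\le\Gamma/R$ by Lemma 3.3. Finally, $(\sqrt n+\sqrt{8\beta\Gamma})^2\le2n+16\beta\Gamma\le Q_R$. ∎

### E. Proof of Theorem 3.5

Epoch 1 costs at most $4n$. The output of LPE($R$) is used for $4R$ slots, so failures of Proposition 3.4 cost at most $\sum_R4R\cdot n/(nR^2)\le4$ in expectation. When the proposition holds, the excess weight of the output is at most
$$\epsilon_R=2\sqrt{w^*Q_R/R}+Q_R/R.$$
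Since $Q_R$ increases with $R$, summing over powers of two up to any $R'\ge2$ gives
$$\sum_{R\le R'}4R\,\epsilon_R=O\big(\sqrt{w^*Q_{R'}R'}+Q_{R'}\ln R'\big).\tag{3}$$
Only outputs with $R\le T$ are used by slot $T$, which proves (1).

For (2), let $\kappa=1/\Delta+w^*/\Delta^2$. Since $\Delta\le n$, we have $n\kappa\ge1$. If $R>16\kappa Q_R$, then $\epsilon_R\le\Delta/2+\Delta/16<\Delta$, so the output is optimal whenever the proposition holds. This condition is met for all $R$ above some $R'=O(n\kappa\ell^6)$. For this $R'$, we have $Q_{R'}=O(n\ell^6)$ and $\ln R'=O(\ell)$. Substituting into (3) and using $\sqrt{w^*\kappa}\le1+w^*/\Delta$ proves (2). ∎

### F. Proofs of Theorems 3.6 and 4.1

*A testing bound.* Let $K\ge4$ and $0<\delta\le1/4$. Suppose each link weight is either a known constant or one of $K$ independent Bernoulli variables drawn in each slot. In instance 0, all these variables have mean $1/2$. In instance $j\in\{1,\dots,K\}$, variable $j$ instead has mean $1/2-\delta$, and there is a unique optimal path $P^j$, with gap $\Delta$. Suppose the paths $P^j$ are distinct.

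Let $O_j$ and $T_j$ count the slots up to $T$ in which variable $j$ is observed and in which $P^j$ is the route, respectively. We claim that
$$\sum_j\mathbb E_0[O_j]\le\frac K{24\delta^2}\quad\Longrightarrow\quad\frac1K\sum_{j=1}^K\mathbb E_j[\mathcal R_T]\ge\frac{T\Delta}2.\tag{4}$$
Indeed, $\mathrm{kl}(\frac12,\frac12-\delta)\le3\delta^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_j[T_j]\le\mathbb E_0[T_j]+T\sqrt{\tfrac32\delta^2\,\mathbb E_0[O_j]}.$$
By Jensen's inequality, the average of the right side over $j$ is at most $T/K+T/4\le T/2$. This proves (4).

*Parallel paths.* Let all links of path $j$ equal variable $j$, so that $\Delta=D\delta$. A probe observes one variable. Apply (4) to the first $T_0=\lfloor K/(24\delta^2)\rfloor\ge K/(48\delta^2)$ slots. The regret is at least $KD^2/(96\Delta)$, and $KD\ge n$. This proves Theorem 3.6(b).

*Reduction to one clique.* On a necklace, draw an instance for each clique independently from a common prior, with independent weights across cliques. A candidate path is a concatenation of one path per clique, so the regret is a sum over cliques.

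For a given clique, regard all the other cliques as internal randomness of the algorithm. This yields an algorithm for a single clique, which is coupled or oblivious whenever the original is. A lower bound on the prior-averaged regret for one clique is therefore multiplied by $D$. The gap of the combined instance is the smallest gap among its cliques.

*One clique.* Call its terminals $s$ and $d$, and divide the inner nodes into sets $V_1,V_2$ of size $k$. In the oriented case, let $V_1$ precede $V_2$. Links from $s$ to $V_1$ and from $V_2$ to $d$ have weight 0. The $K=k^2$ links between $V_1$ and $V_2$ are the Bernoulli variables. All other links have weight 1.

In instance $j\ge1$, the three-hop path through link $j$ has weight $1/2-\delta$. Every other path has weight at least $1/2$, so $\Delta=\delta$. Instance 0 has $w^*=1/2$ and gap $1/2$. There are three cases.

- *Any algorithm.* A probe observes at most $2k$ variables. By (4), the average regret is at least $T\delta/2$ whenever $T\le k/(48\delta^2)$.
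- *Oriented clique.* A probe observes at most one variable. The same bound holds whenever $T\le k^2/(48\delta^2)$.
- *Coupled algorithm.* Let $T\le k^2/(48\delta^2)$. If $\sum_j\mathbb E_0[O_j]\le2T$, then (4) applies. Otherwise, note that a path observing $c$ variables has excess at least $(c-1)/2$ in instance 0, so $\mathbb E_0[\mathcal R_T]\ge T/2$. Give instance 0 prior mass $1/2$ and spread the rest uniformly. In either event, the average regret is at least $T\delta/4$.

For the gap-free bounds, take $\delta=\sqrt{k/(48T)}$ in the first case and $\delta=k/\sqrt{48T}$ in the other two. The assumptions on $T$ ensure $\delta\le1/4$. Multiplying by $D$ gives $\Omega(D\sqrt{kT})=\Omega(\sqrt{nDT})$ and $\Omega(Dk\sqrt T)=\Omega(\sqrt{NDT})$, respectively.

For the gap-dependent bounds, consider the first $\lfloor k/(48\delta^2)\rfloor$ or $\lfloor k^2/(48\delta^2)\rfloor$ slots, respectively. Both numbers are positive for $\delta\le1/8$. The resulting bounds are $\Omega(Dk/\delta)=\Omega(n/\delta)$ and $\Omega(Dk^2/\delta)=\Omega(N/\delta)$. ∎

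### G. Proof of Theorem 4.2

By the reduction above, it suffices to prove a bound of $k\sqrt T/64$ for one clique. Put
$$h=k-1,\qquad\mu=\frac1{4h}\le\frac1{2k},\qquad\epsilon=\frac k{4\sqrt T}\le\frac14.$$
Choose a uniformly random sequence of distinct inner nodes $u_0,v_1,u_1,\dots,v_h,u_h$, and independent uniform signs $\sigma_1,\dots,\sigma_h$. Assign weights as follows:

- The links $su_0$, $u_hd$, and $v_iu_i$ have weight 0.
- Each link $u_{i-1}v_i$ has weight $\mu$.
- The links $e_i=u_{i-1}u_i$ are independent Bernoulli with means $\mu(1+\sigma_i\epsilon)$.
- All other links have weight 1.

The light links form a chain of $h$ triangles, and $w^*\le1/4$. Say that a route *errs at $i$* if it contains $e_i$ when $\sigma_i=1$, or omits $e_i$ when $\sigma_i=-1$. A route within the chain has excess exactly $\mu\epsilon$ times its number of errors. Any other route has excess at least $3/4\ge h\mu\epsilon$. So every route has excess at least $\mu\epsilon$ times its number of errors.

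Let $O_i$ be the number of probes among the first $T$ that contain $e_i$. The link $e_i$ is uniform among the $k(2k-1)$ inner links. It is independent of the probes, because the algorithm is oblivious. A probe contains at most $2k-1$ inner links, so $\mathbb E[O_i]\le T/k$.

Now condition on the node sequence, the probes, and all signs except $\sigma_i$. From $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the KL divergence between the laws of the observations under $\sigma_i=1$ and $\sigma_i=-1$ is at most $11\mu\epsilon^2O_i$. By Pinsker's and Jensen's inequalities, the route in any slot $t\le T$ errs at $i$ with probability at least
$$\frac12\left(1-\sqrt{\frac{11\mu\epsilon^2T}{2k}}\right)\ge\frac12\left(1-\sqrt{\frac{11}{64}}\right)\ge\frac14.$$
The average regret is therefore at least $Th\mu\epsilon/4=k\sqrt T/64$. ∎
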